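# HOW FAST CAN THE REAL DISTANCE TO INSTABILITY BE COMPUTED?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Van Loan left open how to estimate the smallest real perturbation that destabilizes a stable n-by-n matrix. We give randomized algorithms that do this, with a global guarantee, in nearly matrix multiplication time. In the Frobenius norm, and in every other unitarily invariant norm, the distance is found within a factor $1+\varepsilon$. The cost is $n^{\omega+\eta}$ bit operations, for any $\eta>0$, times a polynomial in $1/\varepsilon$, the input precision, and the logarithm of the reciprocal of a lower bound for the complex distance. In the 2-norm the distance is found with absolute error $\delta$, at the same cost in n and with polylogarithmic dependence on $1/\delta$. Both results extend to structured perturbations $A+B\Delta C$ of norm at most $1/\delta$, up to a backward error $\delta$ in A. These are complexity results, and the algorithms have not been implemented.

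## 1. INTRODUCTION

A real n-by-n matrix A is stable if all of its eigenvalues have negative real part. Van Loan (1985) proposed two measures of how stable it is:

$$\beta(A)=\min_{\mu\in\mathbb R}\sigma_{\min}(A-i\mu I),\qquad \beta_R(A)=\min\{\|E\|_F \mid E \text{ real},\ A+E\text{ not stable}\}.$$

The first is the corresponding distance for complex perturbations. His plan for both was to compute a Schur form and then do $O(n^2)$ work at the imaginary part of each eigenvalue. Demmel (1987) showed that these can be the wrong frequencies, and Byers (1988) gave a reliable method for $\beta(A)$. For $\beta_R(A)$, Van Loan's plan yielded only an upper bound of unknown quality.

The real problem is now usually posed for perturbations $A+B\Delta C$, following Hinrichsen and Pritchard (1986). In the 2-norm, Qiu et al. (1995) reduced it to a max-min problem in two variables, for which Sreedhar, Van Dooren, and Tits (1996) gave a level set iteration. In the Frobenius norm there are the bounds of Bobylev, Bulatov, and Diamond (1999), and the method of Guglielmi et al. (2017), which guarantees only an upper bound. General results on quadratic programs with few constraints, such as Bienstock (2016), give polynomial time with a large exponent. We know of no earlier method, for either norm, with a proven cost near that of one eigendecomposition.

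Choosing better frequencies in advance is not enough. For example, if

$$A=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad B=C^T=\begin{bmatrix}0\\1\end{bmatrix},$$

then $A+B\Delta C$ has characteristic polynomial $s^2+(2-\Delta)s+1$. Both eigenvalues of A equal $-1$, yet a real $\Delta$ can create imaginary eigenvalues only at $\pm i$. We therefore keep the frequency as an unknown and reduce the dimension instead.

Throughout, $\|\cdot\|$ is the 2-norm and A is stable. The matrices A, B, C are real, n-by-n (after padding with zeros), and of norm at most 1. The tolerance $\delta\le 1/2$ is a power of two. The integer $L\ge\log(n/\delta)$ bounds the length of the entries, which are binary fractions. We write $\omega$ for the exponent of matrix multiplication and fix a small $\eta>0$. With ordinary multiplication, read 3 for $\omega$.

A real $\Delta$ is *destabilizing* if $A+B\Delta C$ is not stable. It is *$\delta$-destabilizing* if $A+E+B\Delta C$ has an imaginary eigenvalue for some real E with $\|E\|_F\le\delta$. Our algorithms return E and the eigenvector as well, in exact rational form. Only optimality depends on chance.

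**THEOREM 1.1.** Suppose $\beta(A)\ge\delta$ and $0<\varepsilon<1$. A randomized algorithm using $n^{\omega+\eta}(L/\varepsilon)^{O(1)}$ bit operations lists $(L/\varepsilon)^{O(1)}$ matrices that are $\delta$-destabilizing and of rank at most two. With probability at least $1-2^{-L}$ the following holds. For every destabilizing $\Delta_*$ with $\|\Delta_*\|\le1/\delta$, some listed $\Delta$ satisfies

$$|||\Delta|||\le(1+\varepsilon)\,|||\Delta_*|||$$

in every unitarily invariant norm.

Take $B=C=I$ and use the tolerance $\varepsilon\delta$. Then $\Delta+E$ is exactly destabilizing, and the best listed choice has

$$\beta_R(A)\le\|\Delta+E\|_F\le(1+2\varepsilon)\beta_R(A).$$

This supplies the estimate that Van Loan sought.

**THEOREM 1.2.** Let r be the least 2-norm of a destabilizing matrix, and suppose $r\le1/\delta$. A randomized algorithm using $n^{\omega+\eta}L^{O(1/\eta)}$ bit operations finds, with probability at least $1-2^{-L}$, a $\delta$-destabilizing $\Delta$ with $\|\Delta\|\le r+\delta$.

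For $B=C=I$ the hypothesis is automatic and r is determined to within $\delta$. When A is symmetric, r is the modulus of its largest eigenvalue. A smaller exponent of n would therefore also improve on matrix multiplication time for that classical problem. For general B and C the radius is discontinuous in the data, which is why we allow a backward error.

In §2 we prove Theorem 1.1. The main step shows that the power method with a random start, whose usual analysis is due to Kuczyński and Woźniakowski (1992), also works for nonconvex systems of quadratic inequalities. In §3 we prove Theorem 1.2 by divide and conquer. The splitting resembles the cuttings of Clarkson (1987) and the complex cells of Binyamini and Novikov (2019). It uses contour moments as in Beyn (2012). Graf and Townsend (2026) give a different contour method for several parameters.

We may assume that n and L exceed suitable constants, and we use two standard tools.

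* **(A)** Products, inverses, and Hermitian eigendecompositions of order N can be computed to b bits in $N^{\omega+\eta}(b+\log N)^{O(1)}$ bit operations, with failure probability at most $2^{-b}$. For inverses, b must also bound the logarithm of the condition number. See Demmel, Dumitriu, and Holtz (2007) and Shah (2024).
* **(B)** In a bounded number of real variables, one can decide first-order formulas, decompose algebraic curves into arcs, and find rational solutions of solvable systems of strict inequalities. The time is polynomial in the number, degrees, and bit lengths of the polynomials. See Basu, Pollack, and Roy (2006).

## 2. ESTIMATING $\beta_R(A)$

For $z\in\mathbb C^n$ put

$$[z]=[\operatorname{Re}z,\operatorname{Im}z]\in\mathbb R^{n\times2},\qquad\Gamma(z)=[z]^T[z].$$

If $\Delta$ is real then $[\Delta z]=\Delta[z]$. Set $\theta=10^{-4}\delta^6$. The first lemma turns an approximate eigenvector into a real perturbation.

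**LEMMA 2.1.** Suppose $|\mu|\le4/\delta$, $0<\rho\le\theta\|(v,z)\|$, and $\|(i\mu I-A)v-Bz\|\le\rho$. Put $\Gamma_1=\Gamma(Cv)+\rho^2I$. Suppose that $\Gamma_1^{-1}\Gamma(z)$ has eigenvalues $\xi_1^2\ge\xi_2^2$ with $\xi_1\le4/\delta$. Then

$$\Delta=[z]\,\Gamma_1^{-1}[Cv]^T$$

is $\delta$-destabilizing, and $\sigma_j(\Delta)\le\xi_j$ for $j=1,2$.

**PROOF.** The matrix $[z]\Gamma_1^{-1/2}$ has singular values $\xi_1,\xi_2$, and $\|[Cv]\Gamma_1^{-1/2}\|\le1$. This gives the bounds on $\sigma_j(\Delta)$. Next,

$$\|z-\Delta Cv\|=\rho^2\|[z]\Gamma_1^{-1}\|_F\le\sqrt2\,\xi_1\rho,$$

and so $\|v\|\ge\delta\|(v,z)\|/6$. Scale so that $\|v\|=1$, and put $A'=A+B\Delta C$. The residual $e=(i\mu I-A')v$ then has norm at most $\delta^4/100$.

If $\sigma_2([v])\ge\delta^2/10$, take $E=[e][v]^+$. Then $(A'+E)v=i\mu v$ and $\|E\|_F\le\delta^2/10$.

Otherwise, choose the phase of $v=a+ib$ so that $\|b\|<\delta^2/10$. Then $\|A'a\|\le\|e\|+|\mu|\|b\|$. The matrix $E=-A'aa^T/a^Ta$ makes $A'+E$ singular and has $\|E\|_F\le\delta/2$. A rational approximation to a serves equally well. Q.E.D.

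The next lemma is the heart of this section.

**LEMMA 2.2.** Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with d fixed. Let $P_w\succeq0$ and $Q_w\succ0$ be real symmetric matrices of order N that depend affinely on $w\in\mathcal W$. Let $\kappa\ge 2N/\varepsilon$ bound their Lipschitz constants and the norms of $w,P_w,Q_w,Q_w^{-1}$. Suppose that a unit vector $z_*$ satisfies

$$z_*^TP_wz_*\ge z_*^TQ_wz_*\quad\text{for all }w\in\mathcal W.$$

Let G be an N-by-(d+1) standard Gaussian matrix, and let $k\ge c_d\,\varepsilon^{-1}\log\kappa$ for a suitable constant $c_d$. With probability at least 3/4 there are $w\in\mathcal W$ and $c\in\mathbb R^{d+1}$ such that $z=(Q_w^{-1}P_w)^kGc$ satisfies

$$z^TP_{w'}z>(1-\varepsilon)\,z^TQ_{w'}z\quad\text{for all }w'\in\mathcal W.$$

This remains true if G is rounded to $c_d\log\kappa$ bits.

**PROOF.** Put $S_w=Q_w^{-1/2}P_wQ_w^{-1/2}$ and $\varphi(t)=\max(0,t-1+\varepsilon/2)$. Define

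$$y(w)=\varphi(S_w)Q_w^{1/2}z_*,\qquad c(w)=G^TQ_w^{1/2}y(w).$$

Since $\varphi$ is convex and nondecreasing, Jensen's inequality gives

$$y(w)^TQ_w^{1/2}z_*\ge(\varepsilon/2)\,z_*^TQ_wz_*.$$

Thus the norm of $Q_w^{1/2}y(w)$ lies between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$. This vector is also Lipschitz in w with constant $\kappa^{O(1)}$, because $\varphi$ acts as a 1-Lipschitz map in the Frobenius norm.

For fixed w, the probability that $\|c(w)\|\le2s$ is at most $\kappa^{O(1)}s^{d+1}$. With high probability $\|G\|\le\kappa^{O(1)}$. In that case a net of $\kappa^{O(1)}s^{-d}$ points determines $c(w)$ to within s. Taking s to be a sufficiently negative power of $\kappa$, we find that with probability at least 3/4,

$$\|G\|\le\kappa^{O(1)},\qquad\|c(w)\|\ge\kappa^{-O(1)}\quad\text{for all }w.$$

These bounds survive rounding of G.

Let $v=Q_w^{1/2}Gc(w)$, so that $y(w)^Tv=\|c(w)\|^2$. The vector $y(w)$ lies in the invariant subspace of $S_w$ for the eigenvalues above $1-\varepsilon/2$. Hence the component of v in that subspace has norm at least $\kappa^{-O(1)}\|v\|$.

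Now put $z(w)=(Q_w^{-1}P_w)^kGc(w)=Q_w^{-1/2}S_w^kv$ and

$$f(w,w')=z(w)^T\big(P_{w'}-(1-\varepsilon)Q_{w'}\big)z(w).$$

By the choice of k,

$$f(w,w)\ge\big(\kappa^{-O(1)}(1-\varepsilon/2)^{2k}-(1-\varepsilon)^{2k}\big)\|v\|^2>0.$$

The function f is continuous in w and affine in $w'$. We finish as in the minimax inequality of Fan (1972). By Brouwer's theorem, the map that sends w to the projection of $w-\nabla_{w'}f(w,\cdot)$ onto $\mathcal W$ has a fixed point. At that point $f(w,w')\ge f(w,w)>0$ for every $w'$. Q.E.D.

We now assume $\varepsilon\le1/10$ and $L\ge\log(1/\varepsilon)$, which costs nothing in Theorem 1.1. Put $\tau=\varepsilon\delta\theta/5$. The eigenvalues of A tell us how to divide the frequency axis.

**LEMMA 2.3.** Suppose $\beta(A)\ge\delta$. In $n^{\omega+\eta}L^{O(1)}$ bit operations, and with probability at least 3/4, one can compute $O(nL)$ intervals J that cover $[-4/\delta,4/\delta]$, together with matrix polynomials $R_J(\mu)=Up_J(\mu)U'$, such that

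$$\|R_J(\mu)-(i\mu I-A)^{-1}\|\le\tau\qquad(\mu\in J).$$

Here U and $U'$ do not depend on J, and $p_J$ is diagonal of degree $O(L)$.

**PROOF.** Given $\delta_1$, the algorithm of Banks et al. (2023) finds U and a diagonal D with

$$\|A-UDU^{-1}\|\le\delta_1,\qquad\|U\|\|U^{-1}\|\le32n^{2.5}/\delta_1.$$

It succeeds with probability $1-14/n$ and uses $n^{\omega+\eta}\log^{O(1)}(n/\delta_1)$ bit operations. Take $\delta_1=\tau\delta^2/4$. On the imaginary axis the two resolvents then differ by at most $\tau/2$. The entries $d_j$ of D are at least $\delta/2$ away from that axis.

Bisect until every interval, with midpoint $\mu_0$, has length at most $\min_j|i\mu_0-d_j|$. There are $O(L)$ scales, and $O(n)$ intervals are bisected at each scale. On a final interval the Taylor series of $(i\mu-d_j)^{-1}$ converges with ratio at most 1/2. Truncate after $O(L)$ terms, and round the coefficients and $U^{-1}$. Q.E.D.

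**ALGORITHM 2.1**

1. Apply Lemma 2.3. For $\mu\in J$ define
$$\Gamma_1(z)=\Gamma(CR_J(\mu)Bz)+\theta^2\|z\|^2I.$$
2. Draw a rounded 2n-by-7 Gaussian matrix G. For symmetric 2-by-2 matrices $W_1,W_2$, let P and Q represent the forms $\operatorname{tr}(W_1\Gamma_1(z))$ and $\operatorname{tr}(W_2\Gamma(z))$ on $\mathbb C^n=\mathbb R^{2n}$. The map $Q^{-1}$ multiplies $[z]$ on the right by $W_2^{-1}$. Hence
$$z=(Q^{-1}P)^kGc,\qquad k=O(L/\varepsilon),$$
is a polynomial in 14 variables: $\mu$, c, and the entries of $W_1$ and $W_2^{-1}$. For each J compute the coefficients of z, $\Gamma(z)$, and $\Gamma_1(z)$.
3. Form the progression of ratio $1+\varepsilon$ that starts at $\varepsilon\delta$ and ends just above $1/\delta$. For each pair $\xi_1\ge\xi_2$ from it, look for J and values of the variables, with $\mu\in J$, such that $z\neq0$ and
$$\lambda_j\big(\Gamma_1(z)^{-1}\Gamma(z)\big)<(1+3\varepsilon)^2\xi_j^2,\qquad j=1,2.\tag{2.1}$$
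Here $\lambda_1\ge\lambda_2$ are the eigenvalues.
4. For each pair that has a solution, apply Lemma 2.1 to one solution, with $v=R_J(\mu)Bz$ and $\rho=\theta\|z\|$. Check its hypotheses exactly, and list the result.

**PROOF OF THEOREM 1.1.** We begin with the cost. The polynomials in Step 2 have $(L/\varepsilon)^{O(1)}$ coefficients of $(L/\varepsilon)^{O(1)}$ bits, so we can compute them exactly. Treat all intervals together. Each power step then applies the fixed matrices $CU$, $U'B$, and their adjoints to $n(L/\varepsilon)^{O(1)}$ vectors. The remaining work is $n(L/\varepsilon)^{O(1)}$ per interval.

Condition (2.1) says that one 2-by-2 matrix is positive definite and that another has a positive direction. It is a system of strict inequalities in 16 variables, so (B) solves it in time $(L/\varepsilon)^{O(1)}$. This proves the cost bound. When Lemma 2.3 succeeds, the residual in Step 4 is at most $(|\mu|+1)\tau\|z\|\le\rho$, and Lemma 2.1 applies.

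Now fix a pair for which some destabilizing $\Delta_*$ has $\sigma_j(\Delta_*)\le\xi_j$, $j=1,2$. After shrinking $\Delta_*$ we have $(A+B\Delta_*C)v_*=i\mu v_*$ with $v_*\ne0$ and $|\mu|\le4/\delta$. Put $z_*=\Delta_*Cv_*$. This vector is nonzero because A is stable, and we normalize it. Choose J containing $\mu$, and set

$$\Theta_1=\Gamma_1(z_*),\qquad\Theta_2=\Gamma(z_*)+\varepsilon^3\delta^2\Theta_1.$$

Since $\|CR_J(\mu)Bz_*-Cv_*\|\le\tau$, we have $\Gamma(Cv_*)\preceq(1+\varepsilon)\Theta_1$. Together with $[z_*]=\Delta_*[Cv_*]$ this gives

$$\lambda_j(\Theta_1^{-1}\Theta_2)\le(1+\varepsilon)\xi_j^2+\varepsilon^3\delta^2\le(1+2\varepsilon)\xi_j^2.\tag{2.2}$$

Apply Lemma 2.2, with $d=6$ and $\kappa=e^{O(L)}$, to

$$\mathcal W=\{(W_1,W_2)\mid W_1\succeq0,\ \ W_2\succeq(\varepsilon/2)\Theta_2^{-1},\ \ \operatorname{tr}W_1\Theta_1=\operatorname{tr}W_2\Theta_2=1\}.$$

The vector $z_*$ meets the hypothesis, since $z_*^TPz_*=1\ge z_*^TQz_*$. In the conclusion, minimize over $W_1$ and maximize over $W_2$. This yields

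$$\lambda_2(\Theta_1^{-1}\Gamma_1(z))>(1-\varepsilon)^2t,\qquad t=\lambda_1(\Theta_2^{-1}\Gamma(z)).$$

Thus $\Gamma(z)\preceq t\Theta_2$ and $\Gamma_1(z)\succeq(1-\varepsilon)^2t\Theta_1$. The minimax principle and (2.2) give (2.1).

So each such pair succeeds with probability at least 1/2. After $O(L)$ repetitions, all of them have succeeded with probability at least $1-2^{-L}$.

Finally, let $\Delta_*$ be as in the theorem. It has $\sigma_1(\Delta_*)\ge\beta(A)\ge\delta$. Rounding its two largest singular values up to the progression, we find a listed $\Delta$ of rank at most two with

$$\sigma_j(\Delta)\le(1+3\varepsilon)(1+\varepsilon)\max\{\sigma_j(\Delta_*),\ \varepsilon\sigma_1(\Delta_*)\},\qquad j=1,2.$$

Hence $|||\Delta|||\le(1+3\varepsilon)(1+\varepsilon)^2|||\Delta_*|||$. Rescale $\varepsilon$. Q.E.D.

## 3. THE 2-NORM CASE

The number of power steps in §2 grows like $1/\varepsilon$, so high accuracy needs another method.

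Let $H(x)$ be a Hermitian matrix polynomial of degree at most two, and let S be complex symmetric. Following Bernhardsson, Rantzer, and Qiu (1998), consider

$$\psi(x,w)=w^HH(x)w-|w^TSw|.$$

Call $(H,S)$ *feasible* if $\psi(x,w)\ge0$ for some $x\in[-1,1]$ and some unit vector w.

Given a level $\xi\in[\delta,1/\delta]$, put $w=(v,z)$, $\mu=4x/\delta$, and $e=(i\mu I-A)v-Bz$. Define H and S by

$$w^HH(x)w=\xi^2\|Cv\|^2-\|z\|^2-\frac{4\|e\|^2}{\delta^2\theta^2},\qquad w^TSw=\xi^2(Cv)^T(Cv)-z^Tz.$$

Then

$$\psi(x,w)=2\lambda_{\min}\big(\xi^2\Gamma(Cv)-\Gamma(z)\big)-\frac{4\|e\|^2}{\delta^2\theta^2}.$$

If $r\le\xi$, an optimal $\Delta$ and its eigenvector show that the pair is feasible. Conversely, suppose that a unit w has $\psi(x,w)\ge-\xi^2\theta^2$. Then $\|e\|\le\theta$ and $\Gamma(z)\preceq\xi^2(\Gamma(Cv)+\theta^2I)$. Lemma 2.1 gives a $\delta$-destabilizing matrix of norm at most $\xi$. Also, at $x=1$ we have $\|v\|\le\delta(\|z\|+\|e\|)/3$, which implies $H(1)\preceq-I/2$.

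We bisect on $\xi$. After scaling H and S and enlarging L by a constant factor, it is enough to solve the following problem.

> **(P)** The coefficients of H and S have norm at most 1, and $H(1)\preceq-e^{-L/2}I$. If the pair is feasible, find $x\in[-1,1]$ and a unit w with $\psi(x,w)\ge-e^{-L/2}$.

We look for w among the null vectors of

$$F(x,y)=\begin{bmatrix}H(x)&y\bar S\\ yS&H(x)^T\end{bmatrix}.$$

Indeed,

> **(3.1)** If $(H,S)$ is feasible and $H(1)\prec0$, there are $(x,y)\in[-1,1]^2$ and a unit w with $\psi(x,w)=0$ and $F(x,y)(w,\bar w)=0$.

To see this, use continuity to choose x with $\max_{\|w\|=1}\psi(x,w)=0$. At a maximizer, expansion to first order gives $\operatorname{Re}d^HH(x)w\le|d^H\bar S\bar w|$ for all d. Hence $H(x)w=-y\bar S\bar w$ with $|y|\le1$. A change in the phase of w makes y real.

Our goal is to cover the null vectors of an F of order 2N by about $m^2$ subspaces of dimension about $N/m$. From now on x and y may be complex.

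Let $\mathbb D_a$ be the closed disc of radius a about 0. A *chart* is a map

$$\Phi(s,t)=(x_0+as,\ \chi(s)+\rho t),$$

where $\chi$ is a polynomial. Its *image* is $\Phi(\mathbb D_4^2)$ and its *core* is $\Phi(\mathbb D_{1/2}^2)$.

Put $D=L^2$. The *test discs* in $\mathbb D_4^2$ are the 2D discs on which one coordinate is fixed at a D-th root of unity. We use the same name for their images under a chart. Finally, write

$$\langle f\rangle_s=D^{-1}\sum_{s^D=1}sf(s).$$

**LEMMA 3.1.** Let $K(s,t)$ be a square matrix polynomial with $\|K\|\le\kappa$ on $\mathbb D_4^2$, invertible when $s^D=t^D=1$. Suppose that, within radius 3 on every test disc, $\det K$ has at most k zeros and the area integral of $\|K^{-1}\|^{1/4}$ is at most $\kappa$. Let Z be the block row formed from

$$\langle(s/2)^jK(s,\zeta)^{-1}\rangle_s,\qquad\langle(t/2)^jK(\zeta,t)^{-1}\rangle_t\qquad(0\le j<D,\ \zeta^D=1).$$

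Then $\sigma_{2Dk+1}(Z)\le6D\kappa^42^{-D}$. Moreover, every unit null vector of K at a point of $\mathbb D_{1/2}^2$ equals $Z\alpha$ for some $\alpha$ with $\|\alpha\|=O(\kappa)$.

**PROOF.** Consider the poles of $K^{-1}$ within radius 3 on one test disc. By the local Smith form, the coefficients of their principal parts have ranges in a common subspace of dimension at most k. Let $\Pi$ be the orthogonal projector onto the complement of the sum of these 2D subspaces.

On each test disc $\Pi K^{-1}$ is holomorphic up to radius 3. Since $\|\Pi K^{-1}\|^{1/4}$ is subharmonic, $\|\Pi K^{-1}\|\le\kappa^4$ up to radius 2. Now $\langle f\rangle$ is the sum of the Taylor coefficients of f with indices $D-1,2D-1,\dots$. Each of the $2D^2$ blocks of $\Pi Z$ therefore has norm at most $4\kappa^42^{-D}$. This proves the first claim.

Suppose $K(s_*,t_*)w=0$. Taking divided differences, write

$$K(s,t)w=(s-s_*)a(s,t)+(t-t_*)b(t),$$

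where $\|a\|,\|b\|\le\kappa$ on $\mathbb D_4^2$. Multiply by $K^{-1}/((s-s_*)(t-t_*))$ and average in both variables:

$$\frac{w}{(1-s_*^D)(1-t_*^D)}=\Big\langle\frac{\langle K^{-1}a\rangle_s}{t-t_*}\Big\rangle_t+\Big\langle\frac{\langle K^{-1}b\rangle_t}{s-s_*}\Big\rangle_s.$$

At the roots of unity, $a(\cdot,t)$ and b agree with their interpolating polynomials of degree less than D. The j-th coefficients of these polynomials have norm at most $2\kappa4^{-j}$. Substituting them gives $\alpha$. Q.E.D.

We need charts on whose test discs $\det F$ has few zeros. A rectangular grid will not do, because the zeros may crowd along a curve. The next lemma fits charts to a given curve.

**LEMMA 3.2.** Let $q(x,y)$ have Gaussian rational coefficients, total degree M, and a nonzero coefficient of $y^M$. Let $h=2^{-\ell}$ be sufficiently small. In time polynomial in M, $\ell$, and the bit length of q, one can compute $O(M^2\ell^3)$ charts with the following properties.

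* Their images lie in $\mathbb D_{R}^2$, where R is an absolute constant, and are at distance at least $h^4$ from $\{q=0\}$.
* Their cores cover $[-2,2]^2$ except for a set of area $O(M^2h)$.

**PROOF.** Replace q by the squarefree part of $y(y-1)q$, and M by its degree. Let Y be the zero set, $Y_x$ the set of roots of $q(x,\cdot)$, and $\Sigma$ the zero set of the discriminant. For $P=(x,y)\in Y$, let $e_P$ be the multiplicity of the root y. Then $|\Sigma|\le M^2$, and the numbers $e_P>1$ sum to at most $2M^2$.

A *branch* on a disc is a holomorphic function whose values are simple roots. It is either constant or omits 0 and 1. By the theorems of Montel and Schottky, on the concentric half disc its spherical derivative is $O(1/\text{radius})$. It is also $O(1)$ there if it has modulus at most 4 at one point of the half disc. Over $[-2,2]$, list the roots as continuous functions $\phi_1,\dots,\phi_M$.

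*Construction.* Choose $O(\ell)$ offsets b, with rational coordinates and rational modulus in $[h/2,3]$. Choose them so that every $b_*$ with $h\le|b_*|\le2$ is within $|b|/128$ of some b. For a root function $\phi=\phi_j$ and an offset b, put

$$d(x)=\operatorname{dist}(\phi(x)+b,\ Y_x).$$

Call $x\in[-2,2]$ *safe* if $\operatorname{dist}(x,\Sigma)\ge h$, $|\phi(x)|\le4$, and $d(x)\ge3|b|/4$.

For each $(j,b)$ subdivide $[-2,2]$ as follows. Let I have midpoint $x_0$ and length a. Discard I if it contains no safe point. Otherwise, if $\phi(x_0)$ is simple, let $\chi$ be the rounded Taylor polynomial of $\phi(x_0+as)$ of degree $O(\ell)$. Accept the chart

$$\Phi(s,t)=(x_0+as,\ \chi(s)+b+|b|t/32)$$

if its image has the first stated property and $|\chi(s)-\phi(x_0+as)|\le|b|/128$ for real $|s|\le1/2$. In all other cases bisect I. Each test takes polynomial time by (B).

*Covering.* Outside a set of area $O(M^2h)$, a point $(x,y)\in[-2,2]^2$ has $\operatorname{dist}(x,\Sigma)\ge h$ and $\operatorname{dist}(y,Y_x)\ge h$. Let $\phi_j(x)$ be the root nearest to y, and let b approximate $y-\phi_j(x)$. Such an offset exists because 0 is a root. Then x is safe, and an accepted interval containing x gives a core containing $(x,y)$.

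*Acceptance.* Fix b. Let $\nu$ be the sum of two measures on Y, both counting zeros with multiplicity. The first counts the isolated zeros of $q(x,y+b)$. The second is the average, over $|b'|=|b|/2$, of the measure that counts the zeros of $q(x,y+b+b')$. Only finitely many translates of Y share a component with Y. By Bézout's theorem, $\nu(Y)\le2M^2$.

Let $x_*\in I$ be safe. All roots are branches on the disc of radius h about $x_*$. The derivative bound therefore gives $d(x)\ge|b|/2$ for $|x-x_*|\le c_0h^2$, where $c_0$ is an absolute constant.

Suppose that $\phi$ extends to a branch on $\mathcal D=\{|x-x_0|\le100a\}$ whose graph has $\nu$-measure at most $c_1/\ell$, for a small constant $c_1$. Then $q(x,\phi(x)+b)$ has no zero in $\mathcal D$. Consider

$$J(x)=\sum_{y\in Y_x}\log^+\frac{|b|/2}{|\phi(x)+b-y|}=\operatorname*{mean}_{|b'|=|b|/2}\log\left|\frac{q(x,\phi(x)+b+b')}{q(x,\phi(x)+b)}\right|.$$

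This function is nonnegative and subharmonic, with Riesz mass at most $c_1/\ell$. It vanishes within $c_0h^2$ of $x_*$. By Jensen's formula its mean on $|x-x_*|=90a$ is $O(c_1)$. The Poisson inequality then gives $J\le\log2$, and so $d\ge|b|/4$, for $|x-x_0|\le40a$.

On that disc $\phi=O(1)$ and $\phi'=O(1/a)$. It follows that I is accepted, provided $a\ge c_0h^2/400$. If $a\le c_0h^2/200$, the branch exists and $J=0$ throughout $\mathcal D$, so the same reasoning applies. The subdivision therefore stops after $O(\ell)$ scales.

*Counting.* Fix b and a scale. A pair $(j,I)$ can be bisected for two reasons.

First, radial continuation of $\phi_j$ from $x_0$ may reach a multiple point P over $\mathcal D$. Each P accounts for $O(1)$ intervals and at most $e_P$ indices per interval. This gives $O(M^2)$ pairs.

Second, the graph over $\mathcal D$ may have measure above $c_1/\ell$. Distinct branches over one disc have disjoint graphs, and the discs have bounded overlap. This gives $O(M^2\ell)$ pairs.

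Summing over scales and offsets proves the bound. Q.E.D.

We next find the right curve. Put $\Omega=\mathbb D_{R+1}^2$. The *defect* of a function on a test disc is its mean on the boundary circle minus its value at the center. The argument below is a constructive use of the approximation of Demailly (1992).

**LEMMA 3.3.** Let $m\le e^L$ be a positive integer. Let u be plurisubharmonic on $4\Omega$, with $|u|\le L$ and

$$|u(p)-u(p')|\le1/m\quad\text{whenever}\quad\|p-p'\|\le e^{-L}.$$

Suppose that an oracle returns powers of two $\varpi(p)=e^{mu(p)+O(L)}$. With $(mL)^{O(1)}$ oracle calls and bit operations, and with probability at least 0.95, one can compute $m^2L^{O(1)}$ charts with images in $\mathbb D_R^2$ such that:

* their cores cover $[-2,2]^2$ except for a set of area at most $e^{-3L}$;
* u has defect $O(L/m)$ on every test disc.

**PROOF.** Put $M=5mL$. For a finite list $W\subset\Omega$, define a norm on the polynomials of degree at most M by

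$$\|f\|_W^2=9^{-mL}\|f\|_0^2+\sum_{p\in W}|f(p)|^2/\varpi(p)^2,$$

where $\|f\|_0$ is the Euclidean norm of the coefficients. Let $\mathcal K(p)=\max_f|f(p)|/\|f\|_W$. We claim that, as long as $|W|\le e^{O(L)}$,

$$\mathcal K(p)\ge e^{mu(p)-O(L)}\qquad(p\in\Omega).\tag{3.2}$$

The theorem of Ohsawa and Takegoshi (1987), applied to the single point p, gives a holomorphic f inside $4\Omega$ with

$$f(p)=e^{mu(p)},\qquad\int_{4\Omega}|f|^2e^{-2mu}=O(1).$$

The mean value inequality on balls of radius $e^{-L}$ gives $|f|=O(e^{mu+2L})$ on $3\Omega$. Truncating its Taylor series at degree M changes f on $\Omega$ by $O(e^{mL+2L}3^{-M})\le e^{-mL}/2$. The truncation has W-norm at most $e^{O(L)}$. This proves (3.2).

Start with W empty and repeat the following round.

1. Draw a standard complex Gaussian polynomial q for the norm $\|\cdot\|_W$. Round it to $(mL)^{O(1)}$ bits, keeping the coefficient of $y^M$ nonzero.
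2. Apply Lemma 3.2 with $\ell=20L$.
3. If $\mathcal K(p)\le\varpi(p)$ at the rounded center p of every test disc, stop. Otherwise add one offending point to W.

Each addition at least doubles the determinant of the Gram matrix of $\|\cdot\|_W$. That matrix has order $O(M^2)$, and its eigenvalues lie between $9^{-mL}$ and $(|W|+1)e^{O(M)}$. So there are $O(M^3)$ rounds.

Before rounding, $|q(p)|<h^{10}\mathcal K(p)$ has probability at most $h^{20}$ for each p. By Markov's inequality, with probability at least 0.95 the following holds in every round: the set of such $p\in\Omega$ has volume less than $h^{17}$, and $\|q\|_W\le e^{O(L)}$. In particular, that set contains no ball of radius $h^4/M$.

If p lies in the image of a chart, q has no zero within $h^4$ of p. Factoring q on lines through p shows that $|q|\le e|q(p)|$ within $h^4/M$ of p. With (3.2) we obtain

$$\log|q|\ge mu-O(L)\quad\text{on all images}.$$

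In the last round, the stopping test gives $\log|q|\le mu+O(L)$ at the centers of the test discs. The same local estimate allows for the rounding of the centers. Since $\log|q|$ is harmonic on each test disc, the defect of $mu$ is $O(L)$. Q.E.D.

To use these lemmas we regularize F by a small random perturbation, in the spirit of Banks et al. (2023). Let H have order N, and now put $\tau=e^{-L}$. Let X be Hermitian, with independent real coordinates uniform on $[-\tau/2N,\tau/2N]$. Thus $\|X\|\le\tau$. Let $\tilde F$ be formed like F from $\tilde H=H+\tau I+X$, and put

$$u(p)=\frac1{2N}\,\mathbb E\log|\det\tilde F(p)|.$$

**ALGORITHM 3.1**

1. Apply Lemma 3.3 to u, estimating its values by sampling.
2. Translate all charts by one random real vector, uniform on $[0,e^{-L}/2]^2$.
3. Draw a fresh X. For each chart $\Phi$, form the matrix Z of Lemma 3.1 for $K=\tilde F\circ\Phi$.
4. For each Z, return an approximation V to the leading $L^cN/m$ left singular vectors of its upper half. Here c is a sufficiently large absolute constant.

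**THEOREM 3.4.** Suppose $m^6\le N\le e^L$. Let $(H,S)$ be feasible, with coefficients of norm at most 2 and $H(1)\preceq-3\tau I$. In $(mL)^{O(1)}N^{\omega+\eta}$ bit operations, Algorithm 3.1 returns at most $m^2L^c$ matrices V. Each has at most $L^cN/m$ columns and satisfies $\|V^HV-I\|\le\tau$. With probability at least 1/2, one of them has

$$\psi(x,V\hat w)\ge-3\tau$$

for some $x\in[-1,1]$ and some unit $\hat w$.

**PROOF.** We first show that

$$\mathbb E\|\tilde F(p)^{-1}\|^{1/4}\le e^{O(L)}\qquad(p\in4\Omega).\tag{3.3}$$

Write $T=\tilde F^{-1}$ in blocks. Exchanging the two block rows and the two block columns of $\tilde F$ transposes it, so $T_{22}=T_{11}^T$. Hence the derivative of $\log\det\tilde F$ with respect to X, in a Hermitian direction $X'$, is $2\operatorname{tr}(T_{11}X')$.

As a function of one real coordinate of X, $\det\tilde F$ is almost surely a nonzero polynomial of degree at most 4. Its logarithmic derivative is a sum of at most four simple fractions, so its moment of order 1/2 is $O((N/\tau)^{1/2})$. Each entry of $T_{11}$ is a combination of at most two such derivatives. Thus $\mathbb E\|T_{11}\|^{1/2}\le e^{O(L)}$.

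The case $S=0$ gives the same bound for $\tilde H^{-1}$. Since

$$T_{12}=-y\tilde H^{-1}\bar ST_{22},\qquad T_{21}=-y\tilde H^{-T}ST_{11},$$

the Cauchy–Schwarz inequality gives (3.3).

It follows that $|u|=O(L)$ and

$$u(p')-u(p)\le\mathbb E\log\big(1+\|\tilde F(p)^{-1}\|\,\|\tilde F(p')-\tilde F(p)\|\big)\le e^{O(L)}\|p-p'\|^{1/4}.$$

The function u is plurisubharmonic, being a continuous average of such functions. So it meets the hypotheses of Lemma 3.3 once L is enlarged by a constant factor. In Algorithm 3.1 we use this larger L, leaving $\tau$ unchanged.

Group the coordinates of X by rows of its lower triangle. Resampling one group changes $\tilde F$ by a matrix of rank at most 4 and norm at most 1. It therefore changes $\log|\det\tilde F|$ by at most $4\log(1+t)$, where t is the larger norm of the two inverses. By (3.3) and the Efron–Stein inequality,

$$\operatorname{Var}\log|\det\tilde F(p)|=O(NL^2).\tag{3.4}$$

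Since $N\ge m^2$, the median of $O(L)$ samples gives $mu(p)$ to within $O(L)$. The failure probability is small enough for all calls together. This supplies the oracle.

The translation in Step 2 changes the defects of u by at most $2/m$. By (3.4), the defect of $\log|\det\tilde F|$ on a test disc differs from 2N times that of u by $O(L\sqrt N)$ in mean absolute value. Sum over all test discs and apply Markov's inequality. With probability at least 0.9, every defect of $\log|\det\tilde F|$ is at most

$$O(LN/m)+m^2L^{O(1)}\sqrt N\le L^{O(1)}N/m.$$

Jensen's formula then bounds the number of zeros within radius 3 by $k=L^{O(1)}N/m$.

By (3.3), with probability at least 0.9 the integrals in Lemma 3.1 are at most $\kappa=e^{O(L)}$ for all charts. So are the norms of the inverses at the quadrature nodes. Since $D=L^2$, Lemma 3.1 gives $\sigma_{2Dk+1}(Z)\le e^{-L^2/2}$.

By (A), all of these matrices can be computed with $L^{O(1)}$ bits within the stated cost. This includes a nearly orthonormal V whose range reproduces the upper half of Z with error at most $e^{-L^2/4}$. Only the leading $L^{O(1)}$ bits of the random variables are used.

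Finally, $H\preceq\tilde H\preceq H+2\tau I$. So $(\tilde H,S)$ is feasible and $\tilde H(1)\prec0$. By (3.1) there are a point $p=(x,y)\in[-1,1]^2$ and a null vector $(w,\bar w)$ of $\tilde F(p)$ with $\|w\|=1$ and $\psi(x,w)\ge-2\tau$.

This point depends only on the fresh X, so it is independent of the charts and their translation. It misses every translated core with probability at most $4e^{-L}$. If it lies in a core, Lemma 3.1 places w within $e^{-L^2/4+O(L)}$ of the range of the corresponding V. This gives $\hat w$. The failure probabilities sum to less than 1/2. Q.E.D.

**PROOF OF THEOREM 1.2.** We solve (P) recursively, with $m=\lceil n^\eta+L^{2c}\rceil$. If the order is at least $m^6$, apply Algorithm 3.1 and recur on all the pairs

$$(V^HHV+4\tau I,\ V^TSV),$$

rounded to $O(L)$ bits. If the original pair is feasible, then with probability at least 1/2 so is one of these.

Each step divides the order by at least $\sqrt m$, so the depth is $O(1/\eta)$. Each step changes $\psi$ and the bound on $H(1)$ by $O(\tau)$. Since $\tau=e^{-L}$, the hypotheses of Theorem 3.4 persist, and the accumulated error is well below $e^{-L/2}$.

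For orders below $m^6$ we use Bienstock (2016). His theorem solves a quadratic program with a fixed number of quadratic constraints, one of them strictly convex, to any feasibility and optimality tolerance. The time is polynomial in the input length and the logarithm of the reciprocal tolerance. Maximizing $\psi$ has this form. One introduces variables for $x^2$, for the three coefficients of $w^HH(x)w$, and for the real part, imaginary part, and modulus of $w^TSw$, and adds a ball constraint.

We lift the best solution found through the matrices V and check it. A single run succeeds with probability $2^{-O(1/\eta)}$. Thus $O(L)$ runs, with a constant depending on $\eta$, give the required probability for all bisection steps.

At depth j there are at most $(m^2L^c)^j$ problems, each of order at most $2n(L^c/m)^j$. Because $\omega\ge2$, splitting all of them costs at most

$$n^{\omega+\eta}(mL)^{O(1)}L^{O(j)}.$$

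Each small problem costs $(mL)^{O(1)}$, which is absorbed in the cost of its parent. The total is $n^{\omega+O(\eta)}L^{O(1/\eta)}$. Rescale $\eta$. Q.E.D.

Theorem 1.2 can supply the lower bound required by Theorem 1.1. Indeed, Lemma 2.1 with $z=0$ shows that $\beta(A)>\theta$ whenever the unstructured real distance in the 2-norm exceeds $\delta$. We do not know whether, for the Frobenius norm, the dependence on $1/\varepsilon$ can be made polylogarithmic without raising the exponent of n.
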